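# Anonymous Sources and the Giant Component: How Many Cascade Counts It Takes to Identify a Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

An accurate count of the nodes reached by a contagion is known to reveal whether the giant component was activated. We ask what such counts reveal about the person who *started* the contagion. An anonymous node seeds $m$ Independent Cascades on a known network of $n$ nodes, and only their sizes are published. For Erdős–Rényi and Chung–Lu power-law graphs and $m\le n^2$, we show that every mechanism with sublinear error lets an adversary narrow a typical source down to $n^{1+o(1)}/\sqrt m$ suspects. A simple rounding mechanism matches this bound. The attack works because the probabilities with which individual nodes join the giant component are spread out at every scale down to $1/n$. Influencers are an exception: in a power-law graph they can stay hidden among $n/\mathrm{polylog}\,n$ nodes. Finally, for exact counts on Erdős–Rényi graphs, $\exp(\Theta(\sqrt{\log n}))$ cascades are necessary and sufficient to reduce the suspects to a bounded number.

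## 1 Introduction

Platforms that hide the identity of their users often still publish how far each message travelled. Consider a whistleblower who writes a series of messages under one pseudonym and passes each of them to her contacts. The platform conceals who forwarded what and when. It displays only a perturbed count of the people that each message reached. If an adversary knows the social network, how many messages can the author send before these numbers give her away?

Rezaei, Gao and Sarwate [16] studied what one such count reveals about the *recipients*. Any count with error $o(n)$ discloses whether the giant component of the cascade is active. A node $v$ is therefore exposed according to its probability $\theta_v$ of lying in that component, and the nodes with $\theta_v$ near 1, the influencers, are the most exposed.

The number $\theta_v$ is also the probability that a cascade started at $v$ becomes giant. Repeated counts therefore measure the value of $\theta$ at the source. Whether this harms the source depends on how many other nodes have nearly the same value. Every edge of the network can affect these values, and we need to separate them to precision $1/n$.

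**Our Contribution:** We determine how quickly anonymity decays with the number of releases.

- For Erdős–Rényi and Chung–Lu graphs, Theorem 4.1 shows that $m\le n^2$ counts with sublinear error leave at most $n^{1+o(1)}/\sqrt m$ suspects, whatever the mechanism. A rounding mechanism forces $\Omega(n/\sqrt m)$. Against the best mechanism, $n^{2-o(1)}$ releases are thus necessary, and $n^2$ are sufficient, to reach $n^{o(1)}$ suspects.
- Theorem 4.2, our main technical result, shows that for a typical $v$ in the largest component only $n^{o(1)}(1+\delta n)$ nodes $u$ have $|\theta_u-\theta_v|\le\delta$.
- Theorem 4.6 shows that the ranking of [16] reverses for sources. In a power-law graph, rounding keeps an influencer hidden among $n/\mathrm{polylog}\,n$ nodes even after $n^2$ releases.
- For exact counts on Erdős–Rényi graphs, Theorem 5.1 shows that the number of suspects falls as $n\exp(-\Theta(\log^2m))$ until it is bounded. Standard differentially private noise of scale $n^{o(1)}$ still gives the source away after $n^{o(1)}$ releases (Corollary 5.3).

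None of our attacks observes the status of any individual node.

## 2 Related Work

Source detection goes back to Shah and Zaman [18], who observe the set of infected nodes. Berenbrink et al. [2] treat the Independent Cascade model. Wang et al. [19] and Rácz and Richey [15] show that several cascades from one source can be much more revealing than one, and Farajtabar et al. [6] use partially observed cascades. Mossel and Sridhar [13] find high-degree nodes from infection times. These works all use observations attached to particular nodes. We know of no earlier guarantee for recovering a source from cascade sizes alone. The closest work is [16], from which we take the network models, the utility requirement, and the observation that a count reveals the status of the giant component.

The variation of $\theta_v$ across nodes was measured in [16]. Kühn and Rogers [11] studied it through message passing and numerical solutions. Michelen, Pemantle and Rosenberg [12] studied its analogue on Galton–Watson trees as a function of the transmission rate. These results do not bound how many nodes share nearly the same value.

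Our proof uses Erdős's antichain argument for the Littlewood–Offord problem [5]. The idea of applying it at a succession of scales appears in the work of Fox, Kwan and Sauermann [7] on subgraph counts. Alt, Ducatez and Knowles [1] prove anticoncentration for a different node statistic, the Green function, using tree recursions in graphs of growing degree. The new steps here are finding edges whose effect on $\theta_v$ has any prescribed scale, and controlling their effect on all other nodes.

## 3 Preliminaries

### 3.1 Network Model

The graph $G$ has node set $\{1,\dots,n\}$ and independent edges with probabilities $p_{ij}$ of one of two forms.

- **Erdős–Rényi:** $p_{ij}=c/n$. We set $\nu=c$.
- **Chung–Lu:** $p_{ij}=\min(1,w_iw_j/\sum_k w_k)$, where $w_i=d(n/i)^{1/b}$ and $b>1$. We set $\nu=d(b-1)/(b-2)$ if $b>2$, and $\nu=\infty$ otherwise.

All parameters are fixed as $n\to\infty$, and w.h.p. means with probability $1-o(1)$. In both models $p_{ij}=\Omega(1/n)$ uniformly. The step function on $[0,1]^2$ with values $np_{ij}$ converges in $L^1$ to a *kernel*, namely $c$ or $d(1-1/b)(xy)^{-1/b}$, whose operator norm is $\nu$. We use the following results of Bollobás, Janson and Riordan.

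**Fact 3.1 ([3, 4]).** *Suppose that a graph with $N$ nodes and independent edges has a positive limiting kernel $\mathcal K$. Let $\rho(\mathcal K)$ be the survival probability of the associated branching process. For every $\varepsilon>0$, with probability $1-e^{-\Omega(N)}$ the largest component has $(\rho(\mathcal K)\pm\varepsilon)N$ nodes and all others have fewer than $\varepsilon N$. The implied constant depends only on $\mathcal K$ and $\varepsilon$. For arbitrary kernels, $\rho>0$ exactly when the norm exceeds 1, and $\rho$ is continuous along increasing sequences.*

Multiply all $p_{ij}$ by $\mu+o(1)$ and keep only the nodes $i>\beta n$, for constants $\mu\in(0,1]$ and $\beta\in[0,1)$. We call the resulting random graph *admissible* if its kernel has norm greater than 1. Write $C(v)$ for the component of $v$. The next two lemmas are of a standard kind and are proved in Appendix A. Their constants do not depend on the $o(1)$ term.

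**Lemma 3.2.** *For an admissible graph there are $\varepsilon,\kappa,T>0$ such that $\Pr[k\le|C(v)|<\varepsilon n]\le 2Te^{-\kappa k}$ for all $v$, all $k$ and large $n$. The same constants work if edge probabilities are increased.*

**Lemma 3.3.** *For an admissible graph there are $\varepsilon,\gamma,A>0$ such that w.h.p. every connected set $U$ with $A\log n\le|U|<\varepsilon n$ has at least $\gamma|U|$ outgoing edges.*

### 3.2 Contagion Model

Fix a transmission rate $q\in(0,1)$ with $q\nu>1$. A *triggering set* $H$ keeps each edge of $G$ independently with probability $q$. An Independent Cascade seeded at $v$ activates the component of $v$ in $H$ [9]. The largest component $C_1^H$ has about $\alpha n$ nodes, for a constant $\alpha>0$. The *score* of $v$ is
$$\theta_v=\Pr[v\in C_1^H\mid G].$$

Put $K=\lceil A\log n\rceil$. Call $H$ *regular* if one component has at least $\varepsilon n$ nodes and all others have fewer than $K$. For small $\varepsilon$ and large $A$, Fact 3.1 and Lemma 3.2 show that $H$ is regular with probability at least $1-n^{-6}$. By Markov's inequality, w.h.p.
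$$\Pr[H\text{ is not regular}\mid G]\le n^{-5}.\tag{3.1}$$

### 3.3 Anonymity and Utility

Unless stated otherwise, the source $\sigma$ is uniform in the largest component $V^*$ of $G$, which has $\Theta(n)$ nodes w.h.p. The source seeds $m$ cascades with independent triggering sets $H_1,\dots,H_m$ and sizes $X_1,\dots,X_m$. A mechanism publishes $Z_1,\dots,Z_m$.

**Definition 3.4 (Sublinear Error).** A mechanism has *sublinear error* if $\max_{t\le m}|Z_t-X_t|=o(n)$ w.h.p.

This is the maximum-error requirement of [16], imposed on all releases together. The mechanism may know $G$ and $\sigma$, and it may correlate its errors.

The adversary sees $G$, the parameters and the releases, and outputs a list of suspects. If she sees a discrete observation $z$ and lists at most $L$ nodes, then summing over $z$ and the listed nodes gives
$$\Pr[\sigma\text{ is listed}\mid G]\le\frac{L}{|V^*|}\sum_z\max_v\Pr[z\mid G,\sigma=v].\tag{3.2}$$

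## 4 Giant Components and the Anonymity of Sources

We now state our two main results. Both hold for both network models.

**Theorem 4.1.** *Let $1\le m\le n^2$ and $\zeta>0$.*

1. *There is an attack that, against every mechanism with sublinear error, w.h.p. outputs at most $n^{1+\zeta}/\sqrt m$ nodes including $\sigma$.*
2. *There is a mechanism with sublinear error against which every list of at most $L$ nodes contains $\sigma$ with probability at most $O(L\sqrt m/n)+o(1)$.*

**Theorem 4.2.** *For every $\zeta>0$ and $\delta=\delta(n)\ge0$, w.h.p.*
$$|\{u:|\theta_u-\theta_\sigma|\le\delta\}|\le n^{\zeta}(1+\delta n).$$

Up to the factor $n^\zeta$, the scores near $\theta_\sigma$ are as sparse as $n$ equally spaced points of $[0,1]$.

### 4.1 The Attack and the Rounding Mechanism

*Proof of Theorem 4.1, given Theorem 4.2.* By Fact 3.1 there is $e_n=o(n)$ such that $\big||C_1^H|-\alpha n\big|\le e_n$ with probability at least $1-n^{-6}$. So w.h.p. all $m$ triggering sets satisfy this bound and are regular. Let $B_t$ indicate that $\sigma\in C_1^{H_t}$. Given $G$ and $\sigma$, the $B_t$ are independent Bernoulli$(\theta_\sigma)$ variables.

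For part 1, let $\hat\theta$ be the fraction of releases that exceed $\alpha n/2$. W.h.p. this is the average of the $B_t$, and it lies within $\log n/\sqrt m$ of $\theta_\sigma$. List all $u$ with $|\theta_u-\hat\theta|\le\log n/\sqrt m$. Theorem 4.2, applied with $\zeta/2$ and $\delta=2\log n/\sqrt m$, bounds the size of the list.

For part 2, the *rounding mechanism* reports $0$ if $X_t<K$, reports $\lfloor\alpha n\rfloor$ if $|X_t-\alpha n|\le e_n$, and reports $X_t$ otherwise. Its error is always $o(n)$, and w.h.p. $Z_t=\lfloor\alpha n\rfloor B_t$ for all $t$. For the observation $(B_t)$, Stirling's formula bounds the sum in (3.2) by
$$\sum_{k=0}^m\binom mk\max_\theta\theta^k(1-\theta)^{m-k}\le2+\sum_{k=1}^{m-1}O\!\left(\sqrt{\frac{m}{k(m-k)}}\right)=O(\sqrt m).\qquad\square$$

The attack can be run in polynomial time, since $m$ simulated triggering sets w.h.p. estimate all scores within $\log n/\sqrt m$.

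### 4.2 The Spread of the Scores

To prove Theorem 4.2, we reveal almost all of $G$ and leave a sparse set of edges undecided. Among these we find blocks of edges that move $\theta_v$ at successively finer scales. For another score to end up close to $\theta_v$, a coincidence must occur in every block.

Fix a small $\beta>0$ and call the nodes $i>\beta n$ *light*. There is a constant $c_2>1$ such that light nodes have expected degree at most $c_2$, and $p_{ij}\le c_2/n$ for light pairs. Next fix a sufficiently small $\eta>0$ and put $p_1=n^{-1-\eta}$. We generate $G$ in three steps:

1. Draw $G_0$ with edge probabilities $p^0_{ij}$ defined by $1-p_{ij}=(1-p^0_{ij})(1-p_1/2)$.
2. Put each non-edge of $G_0$ into a set $R$ independently with probability $p_1$.
3. Add each edge of $R$ to $G_0$ according to an independent fair bit.

Since $p^0_{ij}=(1-o(1))p_{ij}$, the bound (3.1) also holds for $G_0$. The subgraph $F$ of $G_0$ on the light nodes is admissible when $\beta$ is small. We choose $\varepsilon$ and $A$, independently of $\eta$, so that Lemma 3.3 applies to $F$ as well.

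Let $\Pr_0$ denote probability over the triggering set of $G_0$, with $G_0$ and $R$ fixed. Define
$$\varphi_u(x)=\Pr\nolimits_0[x\in C(u),\ |C(u)|\le K].$$
Because the graph is undirected,
$$\varphi_u(x)=\varphi_x(u)\qquad\text{and}\qquad\sum_x\varphi_u(x)\le K.\tag{4.1}$$
For any graph $G'$, let $\tau_u(G')$ be the probability that a cascade from $u$ on $G'$ reaches more than $K$ nodes. By (3.1), w.h.p. $|\tau_u(G)-\theta_u|\le n^{-5}$ for all $u$.

The following three lemmas are proved in Appendix B. The first says that $\varphi_v$ takes every intermediate order of magnitude many times.

**Lemma 4.3.** *There are a constant $C_0$, independent of $\eta$, and $\Lambda=n^{o(1)}$ such that the following holds w.h.p., uniformly in the light node $v$. If the component of $v$ in $F$ has at least $K$ nodes, then for every $s\in[n^{-1+\eta},n^{-C_0\eta}]$ at least $n^{4\eta}$ light nodes $x$ satisfy $s/\Lambda\le\varphi_v(x)\le s$.*

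Put $s_j=n^{-(C_0+j)\eta}$ and $M=\lceil n^{2\eta}\rceil$. Let $J$ be the largest index with $s_J\ge n^{-1+\eta}$. Note that $J$ is a constant.

**Lemma 4.4.** *There is $\lambda=n^{o(1)}$ such that the following holds w.h.p. over $(G_0,R)$, uniformly in the light node $v$. If the component of $v$ in $F$ has at least $K$ nodes, then there are disjoint sets $E_1,\dots,E_J\subseteq R$ of size $M$ and numbers $D_u(e)$ such that, for all $e\in E_j$ and all $G_0\subseteq G'\subseteq G_0\cup(R\setminus\{e\})$,*
$$2s_j/\lambda\le\tau_v(G'+e)-\tau_v(G')\le3s_j,$$
$$0\le\tau_u(G'+e)-\tau_u(G')\le D_u(e)\ \text{ for all }u,\qquad\sum_uD_u(e)\le2K+1.$$

**Lemma 4.5.** *Let $1\le k\le J$, and let $f$ be a function of independent fair bits divided into $k$ blocks of size $M$. Suppose that raising a bit of block $j$ always increases $f$ by an amount in $[s_j/\lambda,3s_j]$. Then $\Pr[|f|\le s_k]\le n^{-k\eta+o(1)}$, uniformly in $f$.*

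*Proof of Theorem 4.2.* Fix a light $v$ whose component in $F$ has at least $K$ nodes, and fix $(G_0,R)$ as in Lemma 4.4. Only the fair bits remain random. Put $\delta'=\delta+2n^{-5}$. Let $k$ be the largest $j\in\{1,\dots,J\}$ with $s_j\ge\delta'$, or $0$ if there is none. Then $s_{k+1}\le\max(\delta',n^{-1+\eta})$.

For each node $u$, let $k(u)\in\{0,\dots,k\}$ be the largest index such that $D_u(e)\le s_j/\lambda$ for all $j\le k(u)$ and $e\in E_j$. Condition on the bits outside $E_1,\dots,E_{k(u)}$ and apply Lemma 4.5 to $f=\tau_v(G)-\tau_u(G)$. This gives
$$\Pr\big[|\tau_v(G)-\tau_u(G)|\le\delta'\big]\le n^{-k(u)\eta+o(1)},$$
which also holds trivially when $k(u)=0$.

The bound is weak when $k(u)$ is small, but such nodes are rare. If $k(u)=i<k$, then $D_u(e)>s_{i+1}/\lambda$ for some $e\in E_{i+1}$. The number of these $u$ is at most
$$M(2K+1)\lambda/s_{i+1}=n^{(C_0+i+3)\eta+o(1)}.$$
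The expected number of $u$ with $|\tau_v(G)-\tau_u(G)|\le\delta'$ is therefore at most
$$\sum_{i<k}n^{(C_0+i+3)\eta-i\eta+o(1)}+n^{1-k\eta+o(1)}\le n^{(C_0+3)\eta+o(1)}(1+\delta n).$$
For the last term we used $n^{-k\eta}=n^{(C_0+1)\eta}s_{k+1}$.

Choose $\eta\le\zeta/(C_0+4)$. By Markov's inequality, the probability that $v$ has an $F$-component of at least $K$ nodes and violates the theorem is $o(1)$, uniformly in $v$. So w.h.p. only $o(n)$ nodes of the largest component of $F$ violate it. By Fact 3.1, that component w.h.p. lies in $V^*$, and its limiting share of $V^*$ tends to 1 as $\beta\to0$. Since $\beta$ was arbitrary, the theorem follows. $\square$

### 4.3 Influencers in Chung–Lu Power-Law Networks

Theorem 4.1 concerns a typical source. The scores of influencers crowd together near 1. This is what exposes them as recipients in [16], and it protects them as sources.

**Theorem 4.6.** *In the Chung–Lu model there is a constant $B$ with the following property. Let $m\to\infty$ with $m\le n^2$, and let $\sigma$ be uniform in $I=\{i:w_i\ge B\log m\}$, a set of $\Theta(n/\log^bm)$ nodes. Under the rounding mechanism, every list of at most $L$ nodes contains $\sigma$ with probability at most $L/|I|+o(1)$.*

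*Proof.* By Fact 3.1, with probability $1-e^{-\Omega(n)}$ the graph $H-i$ has a component of at least $\varepsilon n$ nodes, and $H$ has only one component that large. Independently of $H-i$, node $i$ has a triggered edge to each other node with probability $\Omega(w_i/n)$. Hence, for $i\in I$ and large $B$,
$$\Pr[i\notin C_1^H]\le e^{-\Omega(w_i)}+e^{-\Omega(n)}\le2m^{-2}.$$
So w.h.p. all $m$ releases equal $\lfloor\alpha n\rfloor$. The list produced from this fixed transcript is independent of $\sigma$. $\square$

## 5 Publishing the Exact Count

Rounding erases the sizes of the cascades that die out early. We now show that these small cascades are far more revealing than the giant ones. In this section $G$ is an Erdős–Rényi graph. Recall that its 2-core is its largest subgraph of minimum degree at least 2.

**Theorem 5.1.** *There are $a_1,a_2>0$, depending only on $c$ and $q$, with the following property. Suppose that $Z_t=X_t$, $m\to\infty$ and $\log m=O(\sqrt{\log n})$.*

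1. *There is an attack whose list w.h.p. contains $\sigma$ and has at most $ne^{-a_1\log^2m}$ nodes outside a set $N_\sigma$. The size of $N_\sigma$ is bounded in probability, and w.h.p. $N_\sigma=\{\sigma\}$ if $\sigma$ is in the 2-core.*
2. *Every list of at most $L$ nodes contains $\sigma$ with probability at most $Le^{a_2\log^2m}/n+o(1)$.*

Thus a source in the 2-core is identified exactly from $\exp(O(\sqrt{\log n}))$ counts, while $\exp(o(\sqrt{\log n}))$ counts leave $n^{1-o(1)}$ suspects. Outside the 2-core some ambiguity is unavoidable, because two leaves with a common neighbor are indistinguishable.

Let $\pi_v(k)$ be the probability, given $G$, that a cascade from $v$ has size $k$. Call $v$ *$r$-sparse* if every path from $v$ with at most $r$ edges touches at most $C_1r$ edges. For a large constant $C_1$, a fixed node is $r$-sparse w.h.p. whenever $r\to\infty$; see property (c) in Appendix B.1. Put $r=\lfloor a\log m\rfloor$, with $a>0$ so small that for large $m$
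$$4m^{-1/3}<qw,\qquad\text{where }w=q^r(1-q)^{C_1r}.$$
The next lemma is proved in Appendix C.

**Lemma 5.2.** *For $u\ne v$ and large $m$, the probability that all of the following hold is at most $c^{-r^2/13}$:*

1. *$v$ is $r$-sparse, and at most $n/2$ nodes lie within distance $r$ of $\{u,v\}$.*
2. *For every $k\in(r/2,r]$, at least $c^{r/3}$ nodes $x$ satisfy $\operatorname{dist}(v,x)=k-1<\operatorname{dist}(u,x)$.*
3. *$|\pi_u(k)-\pi_v(k)|\le2m^{-1/3}$ for all $k\le r$.*

*Proof of Theorem 5.1, part 1.* List every $u$ such that, for all $k\le r$, the value $\pi_u(k)$ is within $m^{-1/3}$ of the observed frequency of $k$. By Hoeffding's inequality, w.h.p. $\sigma$ is listed. In that case every listed $u$ satisfies condition 3 with $v=\sigma$.

Since $|V^*|=\Theta(n)$ w.h.p., it suffices to treat a fixed $v$ on the event $v\in V^*$. W.h.p. all degrees are at most $\log n$, so balls of radius $2r$ have $n^{o(1)}$ nodes. Hence w.h.p. condition 1 holds for all $u$.

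Couple the ball of radius $2r$ around $v$, w.h.p., with a Poisson$(c)$ Galton–Watson tree. If $v\in V^*$, the tree reaches depth $2r$, so it is infinite except with probability $o(1)$. Let $z$ be its first node having two children with infinitely many descendants. The depth $h$ of $z$ is almost surely finite. Let $N_v$ be the ball of radius $2h$ around $v$. If $v$ is in the 2-core, two of its children have descendants at depth $2r$, so $h=0$ except with probability $o(1)$.

By the Kesten–Stigum theorem [10], in almost every such tree the generation sizes below each node with infinitely many descendants are asymptotic to a positive multiple of $c^k$. So w.h.p. both children of $z$ have at least $c^{r/3}$ descendants at every depth in $[r/2-1,r]$.

Given $u\notin N_v$, choose one of these two children whose subtree avoids $u$, and let $x$ be one of its descendants at depth $k-1<r$. A path from $u$ to $x$ of length at most $k-1$ would stay inside the tree and pass through $z$. This is impossible because $\operatorname{dist}(u,z)>h$. So condition 2 holds for every $u\notin N_v$.

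By Lemma 5.2 and Markov's inequality, w.h.p. at most $nc^{-r^2/14}$ nodes outside $N_v$ are listed. $\square$

*Proof of part 2.* Now put $r=\lceil(2/\kappa)\log m\rceil$, with $\kappa$ from Lemma 3.2 applied to $H$. Define $\bar X_t=\min(X_t,r+1)$ and $Y_t=|C_1^{H_t}|$. By Lemma 3.2 and Fact 3.1, w.h.p. every $X_t$ is at most $r$ or equals $Y_t$. We may therefore give the adversary $(\bar X,Y)$ in place of $X$.

We first show that $Y$ is useless to her. Fix $G$ with $|V^*|=\Theta(n)$ and all degrees at most $\log n$. Let $\Xi_v$ record, for all $m$ cascades, the states of the edges touching the ball of radius $r$ around $v$. When $\sigma=v$, it determines $\bar X$.

Color the nodes greedily with $(\log n)^{2r+2}=n^{o(1)}$ colors so that nodes of equal color are more than $2r+1$ apart. Within a color class the $\Xi_v$ are independent. Their mutual informations with $Y$ therefore sum to at most the entropy of $Y$, which is at most $m\log n$. It follows that
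$$\frac1{|V^*|}\sum_{v\in V^*}I(\Xi_v;Y)\le n^{-1+o(1)}.$$
By Pinsker's inequality, replacing $Y$ with an independent copy changes the law of $(\sigma,\bar X,Y)$ by $o(1)$ in total variation.

It remains to apply (3.2) to $\bar X$. For each source, the likelihood of a sequence depends only on its histogram. The sequences with a given histogram thus contribute at most 1 to the sum. There are at most $(m+1)^r=e^{O(\log^2m)}$ histograms. $\square$

### 5.1 Anonymity under the Geometric Mechanism

The geometric mechanism [8] is a standard $\epsilon$-differentially private way to release a count. It adds independent noise that equals $j\in\mathbb Z$ with probability proportional to $\xi^{|j|}$, where $\xi=e^{-\epsilon}$. Unlike rounding, this noise can be averaged away.

**Corollary 5.3.** *For $0<\epsilon\le1$, a source in the 2-core is identified w.h.p. from $\epsilon^{-4}\exp(O(\sqrt{\log n}))$ releases of the geometric mechanism.*

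*Proof.* Direct substitution gives
$$\Pr[X=k]=\frac{(1+\xi^2)\Pr[Z=k]-\xi\Pr[Z=k-1]-\xi\Pr[Z=k+1]}{(1-\xi)^2}.$$
The absolute values of the coefficients sum to at most $4/(1-\xi)^2$. So $\lceil16m/(1-\xi)^4\rceil$ releases w.h.p. estimate every $\pi_\sigma(k)$ with $k\le a\log m$ within $m^{-1/3}$. The attack of Theorem 5.1 uses nothing else. Take $m=\lceil\exp\sqrt{2\log n/a_1}\,\rceil$. $\square$

## 6 Conclusion and Future Work

On the networks studied here, no mechanism with sublinear error keeps a typical repeated source anonymous. The choice of mechanism still matters greatly. On Erdős–Rényi graphs, reaching $n^{o(1)}$ suspects takes $n^{o(1)}$ releases under standard noise of scale $n^{o(1)}$, but $n^{2-o(1)}$ releases under rounding.

We have not removed the factor $n^{o(1)}$ from Theorem 4.1, and Theorem 5.1 is proved only for Erdős–Rényi graphs, with constants that do not match. Our attacks also assume exact knowledge of $G$ and $q$. It would be useful to know how much anonymity returns when the adversary is missing a small fraction of the edges.

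## A Proofs of Lemmas 3.2 and 3.3

### A.1 Lemma 3.2

All edge probabilities are at least $c_1/n$ for a constant $c_1>0$. Divide the nodes into residue classes modulo $T$. Deleting one class $Q$ multiplies the kernel by $1-1/T$, so the norm stays above 1 if $T$ is large. By Fact 3.1, the largest component $\Gamma$ of the remaining graph has at least $\varepsilon n$ nodes with probability $1-e^{-\Omega(n)}$.

Reveal every edge except those between $Q$ and $\Gamma$. If $|C(v)|<\varepsilon n\le|\Gamma|$, then $C(v)$ equals the revealed component of $v$ and has no edge to $\Gamma$. If that revealed component has at least $k/T$ nodes in $Q$, the absence of such edges has conditional probability at most $e^{-c_1\varepsilon k/T}$.

Any set of at least $k$ nodes has at least $k/T$ nodes in some class, so a union bound over the classes proves the inequality. Both probability estimates remain valid when edge probabilities increase. $\square$

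### A.2 Lemma 3.3

We deduce expansion from a tail bound on components, following an idea found in [14]. Delete each edge independently with probability $t$. For all sufficiently small $t$, Lemma 3.2 applies to the resulting graph with the same constants. Choose $t$, and then $\gamma$, so that $(1-t)t^\gamma\ge e^{-\kappa/2}$.

A connected $k$-set with fewer than $\gamma k$ outgoing edges becomes a component with probability at least $(1-t)^kt^{\gamma k}\ge e^{-\kappa k/2}$. For $k<\varepsilon n$, a component of size $k$ appears with probability at most $2Tne^{-\kappa k}$. So the original graph contains such a set with probability at most $2Tne^{-\kappa k/2}$. Sum over $k\ge A\log n$ with $A\ge4/\kappa$. $\square$

## B Proofs of Lemmas 4.3, 4.4 and 4.5

### B.1 Lemma 4.3

Put $k_0=\lceil\eta\log n\rceil$ and $r=k_0+\lceil5\eta\log n/\log(1+\gamma)\rceil$. Let $B_k$ be the ball of radius $k$ around $v$ in $F$. For small $\eta$ we have $r<K$, and the following properties hold w.h.p.

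**(a)** *Light nodes have degree at most $\Delta=\lceil2\log n/\log\log n\rceil$ in $G_0$.* The failure probability is at most $nc_2^\Delta/\Delta!=o(1)$.

**(b)** *$B_r$ induces a tree.* Otherwise some path in $F$ from $v$, with at most $2r$ edges, has an extra edge from its last node to an earlier one. The expected number of these is $O(r^2c_2^{2r+1}/n)=o(1)$.

**(c)** *Every path in $F$ from $v$ with at most $r$ edges touches at most $C_1r$ edges of $G_0$.* The expected number of paths is at most $(r+1)c_2^r$. The other edges touching a given path are independent, with total mean at most $c_2(r+1)$. Their number exceeds $(C_1-1)r$ with probability at most $\exp(2c_2(r+1)-(C_1-1)r)$. So it suffices to take $C_1$ large in terms of $c_2$.

**(d)** *If the component of $v$ in $F$ has at least $K$ nodes, then $|B_{k_0}|\ge K$.* Otherwise breadth-first search survives at least $k_0/2$ generations of size at most $2K/k_0=O(1)$. After each such generation it dies with probability bounded away from zero.

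Assume these properties, Lemma 3.3 for $F$, and (3.1) for $G_0$. Suppose that the component of $v$ has at least $K$ nodes. For $k_0\le k<r$, the outgoing edges of $B_k$ lead to distinct nodes by (b). Hence $|B_{k+1}|\ge(1+\gamma)|B_k|$ unless $|B_k|\ge\varepsilon n$, and so $|B_r|\ge n^{5\eta}$.

For $x\in B_r$, consider the event that a shortest path from $v$ to $x$ in $F$ is triggered and no other edge touching it is. By (c),
$$\varphi_v(x)\ge q^r(1-q)^{C_1r}>n^{-C_0\eta}$$
for a constant $C_0$ independent of $\eta$.

Given $s$, let $U$ be the component of $v$ in the subgraph of $F$ induced by $\{x:\varphi_v(x)>s\}$. Then $B_r\subseteq U$, and $|U|\le K/s=o(n)$ by (4.1). By Lemma 3.3 and (a), $U$ has at least $\gamma n^{5\eta}/\Delta\ge n^{4\eta}$ outside neighbors $x$ in $F$. Each of them has $\varphi_v(x)\le s$ and is adjacent to some $x'$ with $\varphi_v(x')>s$.

It remains to bound $\varphi_v(x)$ from below. Let $W$ be a set that contains $v$ and $x'$ but not $x$. The event $C(v)=W$ says that $W$ is connected by triggered edges and has no triggered outgoing edge. Adding $x$ to $W$ requires one more triggered edge and creates at most $\Delta$ new outgoing edges. Hence
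$$\Pr\nolimits_0[C(v)=W\cup\{x\}]\ge q(1-q)^\Delta\Pr\nolimits_0[C(v)=W].$$
Split the event defining $\varphi_v(x')$ into three cases: $|C(v)|=K$; $|C(v)|<K$ and $x\in C(v)$; and $|C(v)|<K$ and $x\notin C(v)$. We obtain
$$s<\varphi_v(x')\le n^{-5}+\varphi_v(x)+\frac{\varphi_v(x)}{q(1-q)^\Delta}.$$
So $\varphi_v(x)\ge s/\Lambda$ with $\Lambda=4/(q(1-q)^\Delta)=n^{o(1)}$. $\square$

### B.2 Lemma 4.4

Fix $G_0$ satisfying (3.1), property (a) and the conclusion of Lemma 4.3. Throughout, $C(\cdot)$ denotes components in the triggering set of $G_0$. Call a node *small* if its component has at most $K$ nodes. Consider a pair $e=xy$ and any graph $G'$ with $G_0\subseteq G'\subseteq G_0\cup(R\setminus\{e\})$. We couple triggering sets so that they agree on $G_0$.

**Upper bound.** Let $\psi^e_u(x)$ be the $\Pr_0$-probability that $u$ and $x$ are joined by a path of small nodes that uses triggered edges of $G_0$ and arbitrary edges of $R\setminus\{e\}$. Put $D_u(e)=\psi^e_u(x)+\psi^e_u(y)$.

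Adding $e$ changes the event defining $\tau_u$ only if the cascade from $u$ on $G'$ has at most $K$ nodes and contains $x$ or $y$. All nodes of such a cascade are small. Therefore
$$0\le\tau_u(G'+e)-\tau_u(G')\le D_u(e).$$

The difference $\psi^e_u(x)-\varphi_u(x)$ is the probability that $C(u)$ and $C(x)$ are distinct and are linked, through distinct small components, by a chain of $k\ge1$ edges of $R\setminus\{e\}$. For a fixed triggering set there are at most $K^2(Kn)^{k-1}$ possible chains with $k$ edges. Hence the excess $Q_u=D_u(e)-\varphi_u(x)-\varphi_u(y)$ is nonnegative, and
$$\mathbb E_RQ_u\le2\sum_{k\ge1}K^2(Kn)^{k-1}p_1^k\le4K^2p_1.\tag{B.1}$$

**Lower bound.** Define
$$g(x,y)=\Pr\nolimits_0[x\in C(v),\ |C(v)|\le K,\ |C(y)|>K].$$
Let $g^e(x,y)$ be the probability of the same event with the added requirement that no edge of $R\setminus\{e\}$ touches $C(v)$. On this smaller event the cascade from $v$ on $G'$ is exactly $C(v)$, and triggering $e$ takes it above $K$ nodes. Thus
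$$\tau_v(G'+e)-\tau_v(G')\ge q\,g^e(x,y).$$
Since at most $Kn$ pairs touch $C(v)$, we also have
$$\mathbb E_R[g(x,y)-g^e(x,y)]\le Knp_1\,g(x,y).\tag{B.2}$$

**Choosing the edges.** Call a non-edge $xy$ of $G_0$ *eligible at level $j$* if
$$s_j/\Lambda\le\varphi_v(x)\le s_j,\qquad\varphi_v(y)\le s_j,\qquad g(x,y)\ge\varepsilon\varphi_v(x)/4.$$
If both orientations qualify, fix one of them.

Let $x$ be one of the light nodes given by Lemma 4.3 for $s=s_j$. By (3.1),
$$\sum_yg(x,y)\ge\varepsilon n(\varphi_v(x)-n^{-5})\ge\varepsilon n\varphi_v(x)/2.$$
Since $g(x,y)\le\varphi_v(x)$, at least $\varepsilon n/4$ nodes $y$ meet the third condition. At most $K/s_j=o(n)$ of them fail the second, and at most $\Delta$ are neighbors of $x$. So at least $\varepsilon n^{1+4\eta}/10$ pairs are eligible at level $j$. The number of these in $R$ is binomial with mean at least $\varepsilon n^{3\eta}/10$.

Call an eligible pair *clean* if $Q_v\le1/n$, $\sum_uQ_u\le1$ and $g^e(x,y)\ge g(x,y)/2$. By (B.1), (B.2) and Markov's inequality, a pair fails to be clean with probability $O(K^2n^{-\eta})=o(1)$. Cleanness depends only on $R\setminus\{e\}$, so it is independent of the event $e\in R$. Hence w.h.p. only a vanishing fraction of the eligible pairs in $R$ are not clean. Choose $M$ clean ones to form $E_j$.

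For $e\in E_j$ we have $D_v(e)\le2s_j+1/n\le3s_j$, and $\sum_uD_u(e)\le2K+1$ by (4.1). Also $q\,g^e(x,y)\ge2s_j/\lambda$ with $\lambda=16\Lambda/(q\varepsilon)$. Finally, the intervals $[2s_j/\lambda,3s_j]$ are disjoint for large $n$, so the sets $E_j$ are disjoint. $\square$

### B.3 Lemma 4.5

Let $f_j$ be the conditional expectation of $f$ given the first $j$ blocks. The squared increments of all later bits sum to at most $\sum_{i>j}9Ms_i^2=O(s_j^2)$. By the bounded differences inequality, $|f-f_j|\le s_j\log n$ for all $j\le k$, except with probability $e^{-\Omega(\log^2n)}$. Outside this exceptional event, $|f|\le s_k$ implies
$$|f_j|\le2s_j\log n\quad\text{for every }j\le k.$$

Fix the first $j-1$ blocks. Raising a bit of block $j$ increases $f_j$ by at least $s_j/\lambda$. So the settings of block $j$ that place $f_j$ in a given half-open interval of length $s_j/\lambda$ form an antichain. By Sperner's theorem they have probability at most $M^{-1/2}$.

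The $j$-th condition therefore holds with conditional probability $O(\lambda\log n/\sqrt M)=n^{-\eta+o(1)}$. Multiplying over the $k$ blocks proves the lemma. $\square$

## C Proof of Lemma 5.2

Let $S_i$ be the set of nodes at distance exactly $i$ from $\{u,v\}$. By stage $k$, reveal all edges touching $S_0,\dots,S_{k-2}$ and all edges inside $S_{k-1}$. Let $n_k$ be the number of undiscovered nodes, and let $d_x$ count the edges from $x\in S_{k-1}$ to them. Given stage $k$, the $d_x$ are independent Binomial$(n_k,c/n)$ variables.

Write $\pi_v(k)$ as a sum over the connected $k$-sets that contain $v$. The term of a set that avoids $S_{k-1}$ is known at stage $k$. A set that contains some $x\in S_{k-1}$ must be a shortest path from $v$ to $x$, so it contains no other node of $S_{k-1}$. Its term is a known multiple of $(1-q)^{d_x}$. The same is true for $u$. Hence
$$\pi_v(k)-\pi_u(k)=b_0+\sum_{x\in S_{k-1}}b_x(1-q)^{d_x},$$
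with coefficients known at stage $k$. A node $x$ as in condition 2 does not contribute to $\pi_u(k)$, and it has $b_x\ge w$ if $v$ is $r$-sparse.

Let $\mathcal A_k$ be the event that $n_k\ge n/2$ and at least $c^{r/3}$ of the $b_x$ are at least $w$. It is determined at stage $k$ and is implied by conditions 1 and 2. On $\mathcal A_k$, both $d_x=0$ and $d_x\ge1$ have probability bounded away from zero. When $b_x\ge w$, the corresponding values of the summand differ by at least $qw>4m^{-1/3}$.

We now use the Kolmogorov–Rogozin inequality [17]. It states that if each of $N$ independent variables lies in any interval of length $t$ with probability at most $1-\kappa$, then their sum does so with probability $O(1/\sqrt{\kappa N})$. So on $\mathcal A_k$, the inequality in condition 3 holds at $k$ with conditional probability $O(c^{-r/6})$.

Whether that inequality holds is known at stage $k+1$, so these bounds multiply. There are at least $r/2$ values of $k$ in $(r/2,r]$, which gives $\big(O(c^{-r/6})\big)^{r/2}\le c^{-r^2/13}$ for large $r$. $\square$
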